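# Sticking the Landing via Completing the Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Vargas et al. (2021) that the "sticking the landing" (STL) gradient estimator for Schrödinger-Föllmer samplers vanishes almost surely at the optimal drift. One application of Itô's formula shows that a perturbation of size $\varepsilon$ changes the sampled objective by $O(\varepsilon^2)$, with a deterministic constant. Neither the SDE solution nor the stochastic integral is differentiated. The argument also extends to non-smooth posteriors.

## 1 Introduction

Sampling from a distribution can be posed as a stochastic control problem (Dai Pra, 1991; Tzen and Raginsky, 2019). Vargas et al. (2021) use this to sample a Bayesian posterior

$$\pi_1(\theta)=\frac{p(X\mid\theta)p(\theta)}{\mathcal Z},\qquad 0<\mathcal Z<\infty,$$

training the drift of a diffusion by stochastic gradient descent. Their Theorem 1 concerns the STL estimator, which Xu et al. (2022) adapted to SDEs from Roeder et al. (2017) and supported by a heuristic derivation. It states that at the optimal drift the sampled gradient is zero almost surely, and not only on average. In this work we prove that theorem by evaluating the perturbed objective exactly.

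**Contributions:**

- We prove the STL theorem from Itô's formula and the heat equation alone (Theorem 1). The underlying identity is the classical one behind verification theorems. Our contribution is the observation that it makes the calculation of the gradient unnecessary.
- We show that one null set serves all perturbations when the Itô integral is computed by Riemann sums (Corollary 1).
- We remove the regularity assumptions on the posterior (Corollary 2).

The proof of Theorem 1 uses neither corollary.

### 1.1 Notation

Fix $\gamma>0$ and a standard Brownian motion $B$ in $\mathbb R^d$. Let $\mathcal U$ be the set of continuous drifts $u:[0,1]\times\mathbb R^d\to\mathbb R^d$ that are locally Lipschitz and of linear growth in space, uniformly in time. This includes the admissible controls of Vargas et al. For $u\in\mathcal U$, we write $\Theta^u$ for the unique strong solution of

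$$d\Theta_t=u(t,\Theta_t)\,dt+\sqrt\gamma\,dB_t,\qquad \Theta_0=0.\tag{1}$$

The law of $\sqrt\gamma B$ is denoted by $\mathbb W^\gamma$.

### 1.2 The Föllmer Drift and the Heat Semigroup

**Definition 1** (Föllmer drift). Let

$$f(\theta)=\frac{p(X\mid\theta)p(\theta)}{\mathcal N(\theta\mid0,\gamma I)},\qquad h(t,x)=\mathbb E\big[f(x+\sqrt\gamma B_{1-t})\big],\qquad v=\ln h .$$

The Föllmer drift is $u^*=\gamma\nabla v$.

Thus $v(0,0)=\ln\mathcal Z$ and $v(1,\cdot)=\ln f$. For $0<t<1$,

$$h(t,x)=(1-t)^{-d/2}\int \exp\Big(\frac{-t\|y\|^2+2x\cdot y-\|x\|^2}{2\gamma(1-t)}\Big)\,p(X\mid y)p(y)\,dy .$$

The kernel and its derivatives in $(t,x)$ are bounded in $y$, locally uniformly in $(t,x)$. Hence $h$ is positive and smooth on $(0,1)\times\mathbb R^d$, where it solves $\partial_th+\frac\gamma2\Delta h=0$. Dividing by $h$ gives

$$\partial_tv+\frac\gamma2\Delta v=-\frac1{2\gamma}\|u^*\|^2.\tag{2}$$

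**Assumption 1.** $v\in C^{1,2}([0,1]\times\mathbb R^d)$, and $u^*$ has at most linear growth.

In particular $u^*\in\mathcal U$. The proof of Vargas et al. relies on Nüsken and Richter (2021), whose Assumption 2 asks for a solution $V\in C_b^{2,1}$ of the Hamilton-Jacobi-Bellman equation. That hypothesis implies ours: $e^{-V}$ is then a bounded solution of the backward heat equation with terminal value $f$, so $v=-V$.

### 1.3 Earlier Proofs

Vargas et al. (2021, Appendix E) split the objective into two parts, differentiate each, and find that the derivatives cancel. This requires:

- differentiability of the solution of (1) with respect to the drift, and a linear equation for the resulting sensitivity process;
- a formula, imported from Nüsken and Richter (2021), that expresses the first variation of the control cost as a stochastic integral involving this process and $\nabla u^*$;
- differentiation under a second stochastic integral.

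Our proof needs none of these steps.

Later treatments of STL use identities along the optimal trajectory. Domingo-Enrich (2024, Appendix B) shows that the sampled objective has zero variance at $u^*$, as do Nüsken and Richter (2021, Theorem 2.2), and he adds STL terms to adjoint equations. Howard et al. (2025) obtain STL training targets from a pathwise consistency relation for $u^*$. Zero variance of the objective at $u^*$ does not by itself give zero variance of its gradient (Remark 2). Richter and Berner (2024) prove the analogous gradient property for the log-variance loss, which is not differentiated through the trajectory.

The closest antecedent of our argument is the completion of squares in the verification theorem of stochastic control (Fleming and Soner, 2006). See in particular the proof of Theorem A.5 in Berner et al. (2024). We are not aware of an earlier use of it to prove the STL theorem.

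## 2 Stochastic Control Formulation

The sampler is trained by minimising

$$J(u)=\mathbb E\Big[\frac1{2\gamma}\int_0^1\|u(t,\Theta^u_t)\|^2dt-\ln f(\Theta^u_1)\Big].$$

### 2.1 Sticking the Landing

The STL estimator adds the mean-zero term $\gamma^{-1/2}\int_0^1u^\perp(t,\Theta^u_t)\cdot dB_t$ inside the expectation. Here $u^\perp$ is a detached copy of the current drift. When $u$ is perturbed, the function $u^\perp$ stays fixed while its argument $\Theta^u_t$ moves. At the optimum, the functional being differentiated is therefore

$$\mathcal F(u)=\frac1{2\gamma}\int_0^1\|u(t,\Theta^u_t)\|^2dt+\frac1{\sqrt\gamma}\int_0^1u^*(t,\Theta^u_t)\cdot dB_t-\ln f(\Theta^u_1).\tag{3}$$

**Definition 2** (after Vargas et al., 2021). The estimator *sticks the landing* if, for every smooth and bounded $\phi:[0,1]\times\mathbb R^d\to\mathbb R^d$,

$$\frac{d}{d\varepsilon}\mathcal F(u^*+\varepsilon\phi)\Big|_{\varepsilon=0}=0\quad\text{almost surely.}\tag{4}$$

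For each $\varepsilon$, the Itô integral is defined only up to a null set. We therefore read (4) as two claims: the process $\varepsilon\mapsto\mathcal F(u^*+\varepsilon\phi)$ has a version that is differentiable at $0$, and every such version has derivative zero there almost surely.

**Theorem 1.** *Under Assumption 1, for every $u\in\mathcal U$, almost surely,*

$$\mathcal F(u)=-\ln\mathcal Z+\frac1{2\gamma}\int_0^1\|(u-u^*)(t,\Theta^u_t)\|^2dt.\tag{5}$$

*Consequently, the STL estimator sticks the landing.*

The proof is in Appendix A. The key point is that the detached integral in (3) is the martingale part of $v(t,\Theta^u_t)$ for *every* drift $u$, so it cancels before any derivative is taken.

**Remark 1.** The integral in (3) has mean zero, because $u$ and $u^*$ grow at most linearly. Taking expectations in (5) thus recovers the result of Dai Pra (1991) that the Föllmer drift minimises $J$. It is the only minimiser in $\mathcal U$, since drifts are continuous and, by Girsanov's theorem, $\Theta^u_t$ has full support for $t>0$. So $u^*$ is the optimal control of Vargas et al.

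**Remark 2.** Without detaching, one obtains the relative-entropy objective $\mathcal F(u)+\gamma^{-1/2}\int_0^1(u-u^*)(t,\Theta^u_t)\cdot dB_t$. This also equals $-\ln\mathcal Z$ at $u^*$. By (5), its derivative in a constant direction $\phi\equiv e\neq0$ is $e\cdot B_1/\sqrt\gamma$. We recover the known fact that it does not stick the landing.

### 2.2 Further Guarantees

The first extension identifies the right side of (5) with the limit of the sums used to approximate (3).

**Corollary 1.** *Under Assumption 1, there is a single event of probability one on which the following holds for all $u\in\mathcal U$. The left-endpoint dyadic Riemann sums for the Itô integral in (3) converge, and (5) holds with their limit. On this event, (4) holds for all smooth and bounded $\phi$ simultaneously.*

Laplace priors and ReLU networks give posteriors that violate Assumption 1. The second extension asks only that the estimator be defined.

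**Corollary 2.** *Assume only $0<\mathcal Z<\infty$, and let $\phi$ be bounded and Borel. Suppose that, for each $\varepsilon$ near $0$, equation (1) with $u=u^*+\varepsilon\phi$ has a continuous adapted solution with $\int_0^1\|u^*(t,\Theta_t)\|^2dt<\infty$ almost surely. Then (5) and (4) hold for these solutions.*

Both corollaries are proved in Appendix B.

## 3 Connections to Variational Inference

In finite dimensions, Roeder et al. (2017) differentiate $\ln q(\theta)-\ln p(X,\theta)$ through the sample $\theta$ only. If $q$ is the posterior, this function is the constant $-\ln\mathcal Z$, so moving the sample has no effect.

Theorem 1 is the path-space form of their observation. Equation (6) below can be written as

$$\Big[\frac1\gamma\int_0^1u^*\cdot d\Theta^u_t-\frac1{2\gamma}\int_0^1\|u^*\|^2dt\Big]-\ln f(\Theta^u_1)=-\ln\mathcal Z .$$

The bracket is the Girsanov log-density of the optimal path measure with respect to $\mathbb W^\gamma$, evaluated on the perturbed path. The objective (3) differs from the left side by exactly the square in (5).

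## 4 Discussion and Future Directions

The Föllmer drift minimises the detached objective (3) sample by sample, which is why the sampled gradient vanishes. Like the original theorem, our results concern continuous time. Under an Euler-Maruyama discretisation the cancellation is in general inexact, and we do not bound the remaining gradient variance.

## Appendix A Main Result

**Theorem 1** (restated). *Under Assumption 1, identity (5) holds almost surely for each $u\in\mathcal U$, and the STL estimator sticks the landing.*

*Proof.* Apply Itô's formula to $v(t,\Theta^u_t)$ on $[0,1]$, using (2) and $\nabla v=u^*/\gamma$. With all drifts evaluated at $(t,\Theta^u_t)$,

$$\ln f(\Theta^u_1)-\ln\mathcal Z=\frac1{2\gamma}\int_0^1\big(2\,u\cdot u^*-\|u^*\|^2\big)\,dt+\frac1{\sqrt\gamma}\int_0^1u^*\cdot dB_t.\tag{6}$$

Substitute this into (3). The stochastic integrals cancel, and $\|u\|^2-2\,u\cdot u^*+\|u^*\|^2=\|u-u^*\|^2$ gives (5).

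Now take $u=u^*+\varepsilon\phi$. The version given by the right side of (5) satisfies

$$0\le\mathcal F(u^*+\varepsilon\phi)-\mathcal F(u^*)\le\frac{\varepsilon^2}{2\gamma}\|\phi\|_\infty^2\qquad\text{for all }\varepsilon,$$

so its derivative at $0$ exists and is zero. Any other version agrees with this one at all rational $\varepsilon$ almost surely, so it has the same derivative whenever it has one. ∎

## Appendix B Extensions

### B.1 A Single Null Set

**Corollary 1** (restated). *Under Assumption 1, on one event of probability one, the dyadic Riemann sums in (3) converge and (5) holds for all $u\in\mathcal U$. Hence (4) holds there for all smooth and bounded $\phi$.*

*Proof.* We follow the pathwise proof of Itô's formula due to Föllmer (1981). Let $t_k=k2^{-n}$, and write $\delta_k$ for an increment over $[t_k,t_{k+1}]$. Let $\Omega_0$ be the event that $B$ is continuous, $B_0=0$, and

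$$\sum_{t_k<t}\delta_kB\,(\delta_kB)^\top\to tI\qquad\text{for every dyadic }t\in[0,1].$$

For large $n$ these sums have mean $tI$ and entries of variance $O(2^{-n})$. By the Borel-Cantelli lemma, $\Omega_0$ has probability one.

Fix a path in $\Omega_0$ and any $u\in\mathcal U$. Equation (1) is an ordinary differential equation for $\Theta-\sqrt\gamma B$, with a unique solution on $[0,1]$. Since $\delta_k\Theta=\sqrt\gamma\,\delta_kB+O(2^{-n})$ uniformly in $k$, we have $\sum_{t_k<t}\delta_k\Theta\,(\delta_k\Theta)^\top\to\gamma tI$ for dyadic $t$. In particular, $\sum_k\|\delta_k\Theta\|^2$ stays bounded. Uniform approximation by dyadic step functions then gives

$$\sum_k(\delta_k\Theta)^\top H(t_k)\,\delta_k\Theta\to\gamma\int_0^1\operatorname{tr}H(t)\,dt$$

for every continuous matrix-valued function $H$.

By Taylor's formula, with derivatives evaluated at $(t_k,\Theta_{t_k})$,

$$\delta_k\big[v(\cdot,\Theta_\cdot)\big]=2^{-n}\partial_tv+\nabla v\cdot\delta_k\Theta+\tfrac12(\delta_k\Theta)^\top\nabla^2v\;\delta_k\Theta+o\big(2^{-n}+\|\delta_k\Theta\|^2\big).$$

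The remainder is uniform in $k$, because these derivatives are uniformly continuous on compact sets. Insert $\delta_k\Theta=\int_{t_k}^{t_{k+1}}u\,dt+\sqrt\gamma\,\delta_kB$ and sum over $k$. The left side telescopes and the total remainder tends to zero, so

$$\frac1{\sqrt\gamma}\sum_ku^*(t_k,\Theta_{t_k})\cdot\delta_kB\;\to\;\ln f(\Theta_1)-\ln\mathcal Z-\int_0^1\Big(\partial_tv+u\cdot\nabla v+\frac\gamma2\Delta v\Big)dt .$$

By (2), this is (6). The event $\Omega_0$ does not depend on $u$, and we conclude as in Appendix A. ∎

### B.2 Arbitrary Posteriors

**Corollary 2** (restated). *If $0<\mathcal Z<\infty$ and $\phi$ is bounded and Borel, then (5) and (4) hold for any continuous adapted solutions of (1) with $u=u^*+\varepsilon\phi$ and $\int_0^1\|u^*(t,\Theta_t)\|^2dt<\infty$ almost surely.*

*Proof.* Since $v$ is smooth on $(0,1)\times\mathbb R^d$, Itô's formula gives the analogue of (6) on every interval $[s,t]\subset(0,1)$. By the integrability hypothesis, its integrals have finite limits as $s\downarrow0$ and $t\uparrow1$. It remains to show that, almost surely,

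$$h(s,\Theta_s)\to\mathcal Z\quad(s\downarrow0),\qquad h(t,\Theta_t)\to f(\Theta_1)\quad(t\uparrow1).\tag{7}$$

For a path $\omega$ with law $\mathbb W^\gamma$, the process $h(t,\omega_t)=\mathbb E[f(\omega_1)\mid\omega_r,\ r\le t]$ is a continuous martingale on $(0,1)$. The backward and forward martingale convergence theorems, together with Blumenthal's zero-one law, give (7) for $\omega$.

We transfer this to $\Theta$ by a standard localisation (Liptser and Shiryaev, 2001, Chapter 7). Let $\tau_m$ be the first time at which $\int_0^t\|u(r,\Theta_r)\|^2dr$ reaches $m$, or $1$ if it never does, and set

$$\Theta^{(m)}_t=\int_0^{t\wedge\tau_m}u(r,\Theta_r)\,dr+\sqrt\gamma B_t .$$

By Novikov's criterion and Girsanov's theorem, $\Theta^{(m)}$ has law $\mathbb W^\gamma$ under an equivalent probability measure. It therefore satisfies (7) almost surely. Since $\int_0^1\|u(r,\Theta_r)\|^2dr<\infty$, almost surely $\Theta=\Theta^{(m)}$ for all large $m$, which proves (7).

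Thus $f(\Theta_1)>0$ and (6) holds almost surely. We conclude as in Appendix A. ∎
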